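# Minty Variational Inequalities and Recurrent Trajectories of Polyhedral Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [8] Crespi and Rocca showed that no trajectory of a projected differential inclusion moves away from a solution of the strong Minty variational inequality. They also gave a nonlinear example in which a circular orbit prevents convergence. We ask whether convergence can fail when there is no such orbit.

We prove that it cannot when the constraint set is a polyhedron and the operator is affine, possibly plus the subdifferential of a convex piecewise affine function. In this setting, if a Minty solution exists, every recurrent trajectory is a rigid rotation about an equilibrium, and all trajectories converge unless one of them is a uniform circular motion. No monotonicity of the operator is assumed. Both conclusions fail for continuous piecewise affine operators on polyhedra, although a Minty solution still forces zero topological entropy. For linear operators on nonpolyhedral cones, a Minty solution is compatible with every smooth flow on a closed manifold. As an application, the projected system of a copositive matrix on a pointed polyhedral cone is exponentially stable if and only if the origin is its only equilibrium.

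*Key words and phrases:* Minty variational inequalities, differential inclusions, recurrent trajectories, copositive matrices.

*2020 Mathematics Subject Classification.* 34A60, 47J20, 37B20, 90C33.

## 1. INTRODUCTION

The equilibria of a projected dynamical system are the solutions of a Stampacchia Variational Inequality (SVI), and their stability is related to the Minty Variational Inequality (see [10, 14]). Crespi and Rocca [8] carried this connection over to differential inclusions. If $x^*$ solves the Strong Minty Variational Inequality (SMVI), then $\|x(t)-x^*\|$ is nonincreasing along every trajectory. If $x^*$ is a strict solution, every trajectory converges to it. Their Example 3.1 shows that without strictness a trajectory may run around a circle at constant speed.

It is natural to ask what else a nonstrict Minty solution permits. For monotone operators the answer is classical. The semiflow is nonexpansive, the motion on a compact limit set is isometric (Dafermos and Slemrod [9]), and time averages converge to an equilibrium (Baillon and Brézis [3]). These arguments compare arbitrary pairs of trajectories, whereas a Minty solution controls only the distance to one point. Indeed, the usual averaging argument for monotone problems is known to break down under the Minty condition [1, Section 6.2.3].

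For nonmonotone operators, the closest work concerns evolution variational inequalities and complementarity systems. It provides Liapunov criteria in terms of copositivity [11], invariance principles [5, 7] and converse Liapunov theorems [16]. An invariance principle places the limit sets in the largest invariant set on which the Liapunov function is constant along trajectories, but leaves the dynamics on that set to be determined. Even for affine data, this set can meet many faces of the constraint polyhedron, and one must decide whether a trajectory can cycle among them.

We show that a recurrent trajectory cannot switch between the affine equations attached to different faces. The main tool is an inequality with alternating sign: if the first derivative of the trajectory to jump has order $k$, then its norm decreases when $k$ is odd and increases when $k$ is even. On a limit set, the Minty inequality makes all these norms constant between jumps. Recurrence then excludes jumps of every order. To our knowledge, neither this inequality nor the resulting classification has appeared before.

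Section 2 collects the tools we need. Section 3 classifies the recurrent trajectories for affine operators on polyhedra with a Minty solution. Section 4 shows what happens when affinity or polyhedrality is dropped. In Section 5 we apply the classification to obtain necessary and sufficient conditions for convergence, and a result on time averages.

## 2. PRELIMINARIES

Except where other hypotheses are given, we assume:

i) $K\subseteq\mathbb R^n$ is a nonempty closed convex polyhedron;

ii) $F(x)=Ax+\partial g(x)$, where $A$ is an arbitrary real $n\times n$ matrix and $g$ is the maximum of finitely many affine functions.

Taking $g$ linear gives all affine maps $F(x)=Ax+b$. We write $T(K,x)$ and $N(K,x)$ for the tangent and normal cones, and put $\Gamma(x)=F(x)+N(K,x)$ for $x\in K$. If $\varphi$ equals $g$ on $K$ and $+\infty$ elsewhere, then $\Gamma=A+\partial\varphi$.

### 2.1. Differential Inclusions.

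Following [2, 8], a *trajectory* is a locally absolutely continuous function $x:[0,+\infty)\to K$ such that

$$(DVI(F,K))\qquad x'(t)\in-F(x(t))-N(K,x(t))\quad\text{for a.a. }t.$$

**Theorem 2.1** ([4, Chapter III]). *Let $K$ be any nonempty closed convex set and $F=G+\partial g$, where $G:\mathbb R^n\to\mathbb R^n$ is Lipschitz with constant $\lambda$ and $g$ is finite and convex. Then $\Gamma+\lambda I$ is maximal monotone. From each $p\in K$ starts exactly one trajectory $S(t)p$, uniqueness also holds on bounded intervals, and*
$$\|S(t)p-S(t)y\|\le e^{\lambda t}\|p-y\|,\qquad p,y\in K.$$

**Definition 2.1.** The *limit set* of a trajectory is the set of its cluster points as $t\to+\infty$. A trajectory and its initial point are *recurrent* if this set contains the initial point.

**Definition 2.2.** A trajectory is a *rotation with centre $c$* if $x(t)=c+e^{tB}u$, where $B$ is skew-symmetric and $u$ lies in the range of $B$. It is *circular* if $x(t)=c+u\cos\omega t+v\sin\omega t$, where $\omega>0$, $u\perp v$ and $\|u\|=\|v\|>0$.

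Rotations are recurrent, and the centre of a rotation is its time average. Constant trajectories count as rotations.

We use two standard facts (see e.g. [18]). Every nonempty compact positively invariant set contains a recurrent point (Birkhoff). For every $S(1)$-invariant probability measure on such a set, almost every point is recurrent (Poincaré).

Write $g=\max_i(\langle a_i,\cdot\rangle+b_i)$ and $K=\{x:\langle d_j,x\rangle\le e_j\ \forall j\}$. For a pair $\alpha=(I,J)$ of index sets with $I\ne\emptyset$, let $P_\alpha$ be the set of points of $K$ at which all indices in $I$ and $J$ are active. Discard the pairs with $P_\alpha=\emptyset$, and put
$$Q_\alpha=\operatorname{conv}\{a_i:i\in I\}+\operatorname{cone}\{d_j:j\in J\},\qquad L_\alpha=\operatorname{span}(P_\alpha-P_\alpha),$$
where cone denotes the convex conical hull. The sets $P_\alpha,Q_\alpha$ are polyhedra, and
$$\operatorname{gph}\partial\varphi=\bigcup_\alpha P_\alpha\times Q_\alpha,\qquad Q_\alpha-Q_\alpha\subseteq L_\alpha^\perp. \tag{2.1}$$

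**Definition 2.3.** A trajectory is *in mode $\alpha$* on a nondegenerate interval if its restriction to that interval is $C^1$ and satisfies
$$x(t)\in P_\alpha,\qquad \eta(t):=-x'(t)-Ax(t)\in Q_\alpha .$$

Let $\Pi_\alpha$ be the orthogonal projector onto $L_\alpha$, fix $q_\alpha\in Q_\alpha$, and set $f_\alpha(x)=-\Pi_\alpha(Ax+q_\alpha)$ and $B_\alpha=-\Pi_\alpha A$. In mode $\alpha$ we have $x'\in L_\alpha$, so $x'=f_\alpha(x)$. Hence $x$ is analytic there and, for $k\ge1$,
$$x^{(k)}=B_\alpha^{k-1}f_\alpha(x)\in L_\alpha,\qquad \eta^{(k)}\in L_\alpha^\perp . \tag{2.2}$$

The next lemma is a version of the rational complementarity method of [12].

**Lemma 2.2.** *For every trajectory and every $t\ge0$, there are $\alpha$ and $\tau>0$ such that the trajectory is in mode $\alpha$ on $[t,t+\tau]$.*

*Proof.* We may take $t=0$. Put $p=x(0)$. By maximal monotonicity, for small $\varepsilon>0$ there is $y_\varepsilon$ such that
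$$\zeta_\varepsilon:=-(y_\varepsilon-p)/\varepsilon-Ay_\varepsilon\in\partial\varphi(y_\varepsilon).$$
For any $\xi\in\Gamma(p)$, monotonicity of $\partial\varphi$ gives $(1/\varepsilon-\|A\|)\|y_\varepsilon-p\|\le\|\xi\|$, so $y_\varepsilon\to p$.

Choose $\alpha$ with $(y_\varepsilon,\zeta_\varepsilon)\in P_\alpha\times Q_\alpha$ along a sequence $\varepsilon\downarrow0$. Then $p\in P_\alpha$, so $y_\varepsilon-p\in L_\alpha$ and $y_\varepsilon=p+\varepsilon f_\alpha(y_\varepsilon)$. Let $z'=f_\alpha(z)$, $z(0)=p$, and put $\zeta=-z'-Az$. Along the sequence, the Neumann series gives
$$y_\varepsilon=\sum_{i\ge0}\varepsilon^iz^{(i)}(0),\qquad \zeta_\varepsilon=\sum_{i\ge0}\varepsilon^i\zeta^{(i)}(0).$$
Let $\ell\ge0$ be one of the finitely many affine inequalities defining $P_\alpha\times Q_\alpha$, and let $\psi(t)=\ell(z(t),\zeta(t))$. Then $\sum_i\varepsilon^i\psi^{(i)}(0)\ge0$ along the sequence. Thus the first nonzero $\psi^{(i)}(0)$, if there is one, is positive. Since $\psi$ is analytic, $\psi(t)\ge0$ for small $t\ge0$. So $z$ solves the inclusion in mode $\alpha$ on some $[0,\tau]$, and it equals $x$ there by uniqueness. □

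From now on, derivatives of $x$ and $\eta$ are right derivatives. By Lemma 2.2 they exist to all orders at every time and are right-continuous. At each time they satisfy (2.2) for some $\alpha$, and $\eta(t)\in\partial\varphi(x(t))$.

### 2.2. Variational Inequalities.

**Definition 2.4.** A point $c\in K$ solves $(SVI(F,K))$, or is an *equilibrium*, if $0\in\Gamma(c)$. A point $x^*\in K$ solves $(SMVI(F,K))$ if
$$\langle\xi,y-x^*\rangle\ge0\qquad\forall y\in K,\ \forall\xi\in F(y).$$

The last inequality then holds for all $\xi\in\Gamma(y)$. Consequently $x^*$ is an equilibrium, and $\|x(t)-x^*\|$ is nonincreasing along every trajectory [8, Theorem 3.1]. In particular, trajectories are bounded.

Having fixed $x^*$, we call a trajectory *neutral* if $\|x(t)-x^*\|$ is constant. Limit sets are positively invariant and lie on spheres about $x^*$, so recurrent trajectories are neutral.

The following lemma is a familiar property of quadratic programs. "Piecewise affine" always refers to finitely many polyhedral pieces.

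**Lemma 2.3.** *Let $K$ and $g$ be as in i) and ii), and let $F=G+\partial g$ with $G$ continuous and piecewise affine. If $x^*$ solves $(SMVI(F,K))$, then*
$$Z=\{(y,\xi)\in\operatorname{gph}\Gamma:\langle\xi,y-x^*\rangle=0\}$$
*is a finite union of polyhedra $Z_i$, and $\langle v,w\rangle=0$ for every $(v,w)\in\operatorname{span}(Z_i-Z_i)$.*

*Proof.* By (2.1), the graph of $\Gamma$ is a finite union of polyhedra. The quadratic function $q(y,\xi)=\langle\xi,y-x^*\rangle$ is nonnegative on each of them.

Let $R$ be a face of one of these polyhedra whose relative interior contains a zero of $q$. That zero is a local minimizer of $q$ on $\operatorname{aff}R$. Hence $q$ is convex and nonnegative on $\operatorname{aff}R$, and its zeros there form an affine subspace. So $Z\cap R$ is a polyhedron, and the finitely many sets obtained in this way cover $Z$.

Since $q$ vanishes on $\operatorname{aff}Z_i$, its quadratic part vanishes on $\operatorname{span}(Z_i-Z_i)$. □

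## 3. VARIATIONAL INEQUALITIES AND RECURRENCE OF TRAJECTORIES

Our main result is the following.

**Theorem 3.1.** *Suppose that $(SMVI(F,K))$ has a solution, and let $x$ be a recurrent trajectory of $(DVI(F,K))$. Then:*

i) *$x$ is a rotation $c+e^{tB}u$ whose centre solves $(SVI(F,K))$, and $B$ can be chosen so that its nonzero eigenvalues are eigenvalues of some $B_\alpha$;*

ii) *$\eta(t)\in\partial\varphi(c)$ for all $t\ge0$;*

iii) *if $x$ is not constant, there is a circular trajectory with centre $c$.*

We first describe a neutral trajectory while it stays in one mode.

**Lemma 3.2.** *If a neutral trajectory is in mode $\alpha$ on an interval $[s,t)$, then $\|x^{(k)}\|$ is constant there for every $k\ge1$.*

*Proof.* The curve $(x,-x')$ lies in $Z$. The sets $Z_i$ are closed and finite in number, so on some open subinterval the curve lies in a single $Z_i$. There $(x^{(k)},-x^{(k+1)})\in\operatorname{span}(Z_i-Z_i)$, and Lemma 2.3 gives $\langle x^{(k)},x^{(k+1)}\rangle=0$. This identity extends to $[s,t)$ by analyticity. □

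The next lemma is the alternating inequality. It does not need a Minty solution, and it allows changes of mode to accumulate.

**Lemma 3.3.** *Let $k\ge1$ and let $x$ be a trajectory of class $C^{k-1}$. Suppose that $x^{(k)}(t)\to a_-$ as $t\uparrow t_0$, where $t_0>0$, and put $a_+=x^{(k)}(t_0)$. Then*
$$(-1)^k\big(\|a_+\|^2-\|a_-\|^2\big)\ge\|a_+-a_-\|^2 .$$

*Proof.* Put $d=a_+-a_-$. It suffices to prove
$$(-1)^k\langle d,a_+\rangle\ge0,\qquad(-1)^k\langle d,a_-\rangle\ge0. \tag{3.1}$$
Indeed, the sum of these two numbers is $(-1)^k(\|a_+\|^2-\|a_-\|^2)$, and their difference has absolute value $\|d\|^2$.

Shift time so that $t_0=0$, and set $\zeta_\pm=-a_\pm-Ax^{(k-1)}(0)$. Then $\zeta_--\zeta_+=d$. By the mean value inequality, $x^{(k-1)}$ has one-sided derivatives $a_\pm$ at $0$. Hence, as $t\to0^\pm$,
$$x(t)=\sum_{0\le i<k}x^{(i)}(0)\frac{t^i}{i!}+a_\pm\frac{t^k}{k!}+o(|t|^k),$$
$$\eta(t)=\sum_{0\le j<k-1}\eta^{(j)}(0)\frac{t^j}{j!}+\zeta_\pm\frac{t^{k-1}}{(k-1)!}+o(|t|^{k-1}).$$

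*Case $k=1$.* The graph of $\partial\varphi$ is closed, so $\zeta_\pm\in\partial\varphi(x(0))$. By monotonicity,
$$\langle\eta(t)-\zeta_\mp,x(t)-x(0)\rangle\ge0.$$
Dividing by $|t|$ and letting $t\to0^\pm$ gives (3.1).

*Case $k\ge2$.* Now $\eta$ is continuous. Let $x$ be in mode $\beta$ on $[0,\tau]$. By Lemma 2.2 there are $t_m\uparrow0$ and one index $\alpha$ such that $x$ is in mode $\alpha$ immediately to the right of every $t_m$. Passing to the limit in Definition 2.3 and (2.2), we obtain
$$x(0)\in P_\alpha\cap P_\beta,\qquad \eta(0)\in Q_\alpha\cap Q_\beta,$$
$$x^{(i)}(0)\in L_\alpha\cap L_\beta\quad(1\le i<k),\qquad \eta^{(j)}(0)\in L_\alpha^\perp\cap L_\beta^\perp\quad(1\le j<k-1),$$
$$a_-\in L_\alpha,\qquad\zeta_-\in L_\alpha^\perp,\qquad a_+\in L_\beta,\qquad\zeta_+\in L_\beta^\perp .$$

Let $0<s<\tau$. By (2.1), both $\eta(t_m)$ and $\eta(s)$ belong to $\partial\varphi(x(0))$, while $\eta(0)$ belongs to both $\partial\varphi(x(s))$ and $\partial\varphi(x(t_m))$. Monotonicity yields
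$$\langle\eta(t_m)-\eta(0),x(s)-x(0)\rangle\le0, \tag{3.2}$$
$$\langle\eta(s)-\eta(0),x(t_m)-x(0)\rangle\le0. \tag{3.3}$$

The first factor in (3.2) lies in $L_\alpha^\perp$, so it annihilates $x^{(i)}(0)$ for $1\le i<k$. Dividing by $s^k$ and letting $s\downarrow0$ gives $\langle\eta(t_m)-\eta(0),a_+\rangle\le0$. Next, $a_+$ annihilates $\eta^{(j)}(0)$ for $1\le j<k-1$. Dividing by $|t_m|^{k-1}$ and letting $m\to\infty$ gives $(-1)^{k-1}\langle\zeta_-,a_+\rangle\le0$. Since $\langle\zeta_+,a_+\rangle=0$, this is the first inequality in (3.1).

The first factor in (3.3) lies in $L_\beta^\perp$. Dividing by $|t_m|^k$ and letting $m\to\infty$ gives $(-1)^k\langle\eta(s)-\eta(0),a_-\rangle\le0$. As $a_-\in L_\alpha$, dividing by $s^{k-1}$ and letting $s\downarrow0$ gives $(-1)^k\langle\zeta_+,a_-\rangle\le0$. Since $\langle\zeta_-,a_-\rangle=0$, this is the second inequality in (3.1). □

**Lemma 3.4.** *Let $w:[s,t]\to\mathbb R^n$ be right-continuous with left limits, with all jumps of norm at most $\delta$. Suppose that at each time $w$ agrees with one of $N_0$ given $M$-Lipschitz functions. Then*
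$$\|w(t)-w(s)\|\le N_0\big(M(t-s)+\delta\big).$$

*Proof.* Projecting onto a line, we may assume that $w$ is real-valued. Its range is covered by $N_0$ closed intervals of length at most $M(t-s)$. These leave at most $N_0-1$ gaps between $w(s)$ and $w(t)$. Each gap must be crossed by a jump, so its length is at most $\delta$. □

For a bounded trajectory, (2.2) shows that $x$ is Lipschitz. It also shows that $x^{(k)}$ agrees at each time with one of the finitely many bounded Lipschitz functions $B_\alpha^{k-1}f_\alpha(x(\cdot))$. Thus Lemma 3.4 applies to $x^{(k)}$ on every interval where left limits exist, with $N_0$ and $M$ independent of the interval.

**Proposition 3.5.** *Let $x$ be a neutral trajectory of class $C^{k-1}$, where $k\ge1$. Then $w=x^{(k)}$ has a left limit at every $t>0$, and*
$$\sum_{t>0}\|w(t)-w(t^-)\|^2<+\infty .$$

*Proof.* The function $e=(-1)^k\|w\|^2$ is bounded. Let $t_0$ be the supremum of those $\tau$ for which $w$ has left limits on $(0,\tau]$ and
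$$\sum_{0<s\le t}\|w(s)-w(s^-)\|^2\le e(t)-e(0)\qquad\text{for all }t\le\tau. \tag{3.4}$$
Lemmas 2.2 and 3.2 give $t_0>0$. Suppose that $t_0$ is finite.

By (3.4), for each $\delta>0$ only finitely many jumps in $(0,t_0)$ exceed $\delta$. Lemma 3.4 and the Cauchy criterion then show that $w(t_0^-)$ exists. Letting $t\uparrow t_0$ in (3.4) and adding the inequality of Lemma 3.3, we obtain (3.4) at $t=t_0$. By Lemmas 2.2 and 3.2, $w$ is continuous and $e$ is constant on some $[t_0,t_0+\tau)$. This contradicts the choice of $t_0$.

So (3.4) holds for all $t$, and the boundedness of $e$ gives the result. □

*Proof of Theorem 3.1.* The trajectory is neutral. Choose $t_m\to+\infty$ with $x(t_m)\to x(0)$. By Theorem 2.1, the translates $x_m=x(t_m+\cdot)$ converge to $x$ locally uniformly.

*Step 1: $x$ is smooth.* Suppose that $x\in C^{k-1}$, as is true for $k=1$. By Proposition 3.5 and Lemma 3.4, there are $\delta_m\to0$ such that
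$$\|x_m^{(k)}(t+h)-x_m^{(k)}(t)\|\le N_0(Mh+\delta_m),\qquad t,h\ge0 .$$
The function $x^{(k-1)}$ is continuous with bounded right derivative. It is therefore Lipschitz, with distributional derivative $x^{(k)}$. Hence $x_m^{(k)}\to x^{(k)}$ as distributions on $(0,+\infty)$. For each $h$ it follows that $\|x^{(k)}(t+h)-x^{(k)}(t)\|\le N_0Mh$ for a.a. $t$, and then for all $t$ by right-continuity. Thus $x\in C^k$, and by induction $x\in C^\infty$.

*Step 2: $x$ solves a single affine equation.* Let $\chi$ be the product of the characteristic polynomials of the $B_\alpha$. By (2.2) and the Cayley–Hamilton theorem, $\chi(d/dt)x'=0$ at every time. Being a smooth solution of a linear equation with constant coefficients, $x$ is analytic.

Let $\alpha$ be its mode on an initial interval. By analytic continuation and Lemma 3.2, all the norms $\|x^{(k)}\|$, $k\ge1$, are constant on $[0,+\infty)$. Likewise, for all $s,t\ge0$,
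$$x''(t)=B_\alpha x'(t),\qquad x(t)-x(s)\in L_\alpha,\qquad\eta(t)-\eta(s)\in L_\alpha^\perp. \tag{3.5}$$

*Step 3: $x$ is a rotation.* Put $\gamma_{ij}=\langle x^{(i)},x^{(j)}\rangle$ for $i,j\ge1$. Each $\gamma_{ii}$ is constant, and $\gamma_{i,i+1}=0$. The identity $\gamma_{i,j+1}=\gamma_{ij}'-\gamma_{i+1,j}$ shows, by induction on $j-i$, that every $\gamma_{ij}$ is constant. Consequently
$$\langle B_\alpha x^{(i)}(0),x^{(j)}(0)\rangle+\langle x^{(i)}(0),B_\alpha x^{(j)}(0)\rangle=0 .$$
So $B_\alpha$ is skew-symmetric on the invariant subspace $W=\operatorname{span}\{x^{(i)}(0):i\ge1\}$. Let $B$ equal $B_\alpha$ on $W$ and $0$ on $W^\perp$. Then $x'(t)=e^{tB}x'(0)$. Since $x$ is bounded, $x'(0)\perp\ker B$. Thus $x'(0)=Bu$ for some $u$ in the range of $B$, and $x(t)=c+e^{tB}u$ with $c=x(0)-u$.

*Step 4: the centre is an equilibrium.* Consider the inequality
$$\varphi(x(s))\ge\varphi(x(t))+\langle\eta(t),x(s)-x(t)\rangle$$
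and the one obtained by exchanging $s$ and $t$. By (3.5) their sum is an equality, so each is an equality. Hence $\eta(t)\in\partial\varphi(x(s))$ for all $s,t$.

Let $U$ and $V$ be the closed convex hulls of the ranges of $x$ and $\eta$. Both $\partial\varphi$ and its inverse have closed convex values, so
$$U\times V\subseteq\operatorname{gph}\partial\varphi. \tag{3.6}$$
The time averages of $x$ and $\eta$ are $c\in U$ and $-Ac\in V$. This proves i) and ii).

*Step 5: extraction of a circle.* If $u\ne0$, it has a nonzero component $u_\omega$ in $\ker(B^2+\omega^2I)$ for some $\omega>0$. Put
$$y(t)=\lim_{\tau\to+\infty}\frac1\tau\int_0^\tau(1+\cos\omega s)\,x(t+s)\,ds=c+\tfrac12e^{tB}u_\omega .$$
The same weighted average of $\eta$ equals $-y'(t)-Ay(t)$. The weight is nonnegative and has mean one, so $(y,-y'-Ay)$ takes values in $U\times V$. By (3.6), $y$ is a circular trajectory. □

The centre need not be a Minty solution, and $F$ need not be even quasi-monotone.

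**Example 3.1.** Let $K=\mathbb R^6_+$ and $F(x)=Ax$, where
$$A=\begin{bmatrix}R&E\\E&2R\end{bmatrix},\qquad R=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix},$$
and all entries of $E$ equal $1$. Since $\langle Ax,x\rangle=2(x_1+x_2+x_3)(x_4+x_5+x_6)$, the origin solves $(SMVI(F,K))$.

Put $\mathbf 1=(1,1,1)$. For small nonzero $u\perp\mathbf 1$, the curves $(\mathbf 1+e^{-tR}u,0)$ and $(0,\mathbf 1+e^{-2tR}u)$ are circular trajectories, with centres $c=(\mathbf 1,0)$ and $\bar c=(0,\mathbf 1)$. We have $\langle Ac,\bar c-c\rangle=9$ and $\langle A\bar c,\bar c-c\rangle=-9$. So $F$ is not quasi-monotone, and neither centre solves $(SMVI(F,K))$.

## 4. THE ROLE OF THE STANDING ASSUMPTIONS

We first drop polyhedrality. Recall that $A$ is *copositive* on a cone $K$ if $\langle Ax,x\rangle\ge0$ on $K$, that is, if the origin solves $(SMVI(A,K))$. The idea of using Nash's theorem to embed flows in a prescribed class of equations is taken from Tao's work on potential wells [17].

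**Theorem 4.1.** *Let $X$ be a smooth vector field on a compact manifold $\mathcal M$ without boundary. There are a pointed closed convex cone $K$ in some $\mathbb R^n$, a matrix $A$ copositive on $K$, and a smooth embedding $\Phi:\mathcal M\to K$ that maps the integral curves of $X$ to trajectories of $(DVI(A,K))$. If $X$ has no zeros, the origin is the only equilibrium.*

*Proof.* Fix a Riemannian metric $\gamma$ and put $\theta=\gamma(X,\cdot)$. Using the coordinates of any embedding, write $\theta$ as a finite sum $\sum_iu_i\,dv_i$. Since $2u\,dv=(u\,dv-v\,du)+d(uv)$, the form $\theta$ is a linear combination of forms $h_i\,dh_j-h_j\,dh_i$, where $h_0=1$ and $h=(h_1,\dots,h_r)$ is smooth.

For small $\varepsilon>0$, the map $\psi_1=(\varepsilon h,\sqrt{1-\varepsilon^2\|h\|^2})$ has constant norm, and $\gamma-\langle d\psi_1,d\psi_1\rangle$ is a Riemannian metric. By Nash's theorem [13], this metric is induced by a smooth embedding $\psi_2$ into a Euclidean space. Replacing each coordinate $s$ of $\psi_2$ by $R(\cos(s/R),\sin(s/R))$, with $R$ large, we may assume that $\|\psi_2\|$ is constant.

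Thus $\psi=(\psi_1,\psi_2)$ embeds $(\mathcal M,\gamma)$ isometrically in a sphere, say of radius $\rho$. Put $\Phi=(\rho,\psi)$. Each $h_i$ is a multiple of a coordinate of $\Phi$, so there is a skew-symmetric $J$ with $\langle J\Phi,d\Phi\rangle=-\theta$.

The vector $\nu(p)=d\Phi(X(p))+J\Phi(p)$ is orthogonal to $\Phi(p)$ and to the range of $d\Phi$ at $p$. By Taylor's formula and compactness, there is $\mu>0$ such that
$$|\langle\nu(p),\Phi(p')\rangle|\le\frac\mu2\|\psi(p)-\psi(p')\|^2=\mu\langle H\Phi(p),\Phi(p')\rangle,\qquad p,p'\in\mathcal M,$$
where $H=\operatorname{diag}(1,-1,\dots,-1)$.

Let $A=J+\mu H$, and let $K$ be the cone over the compact set $\operatorname{conv}\Phi(\mathcal M)$. The vector $d\Phi(X(p))+A\Phi(p)=\nu(p)+\mu H\Phi(p)$ has nonnegative inner product with every point of $K$ and is orthogonal to $\Phi(p)$. It therefore lies in $-N(K,\Phi(p))$, which proves the assertion on integral curves.

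For $x=\sum_i\lambda_i\Phi(p_i)$ with $\lambda_i>0$,
$$\langle Ax,x\rangle=\frac\mu2\sum_{i,j}\lambda_i\lambda_j\|\psi(p_i)-\psi(p_j)\|^2\ge0 .$$
A nonzero equilibrium gives equality here, so it is a positive multiple of some $\Phi(p)$. Then $\Phi(p)$ is an equilibrium too, and uniqueness of trajectories forces $X(p)=0$. □

Affinity cannot be replaced by piecewise affinity either, even without constraints.

**Example 4.1.** Let $K=\mathbb R^3$ and put
$$s*t=\tfrac12(|s+t|-|s-t|)=\operatorname{sign}(st)\min\{|s|,|t|\}.$$
For $p=(x,y,z)$, let $m=\|p\|_\infty$ and $z^\pm=\max\{\pm z,0\}$, and define
$$d=\min\{m-|x|+z^-,\ m-|y|+z^+\},\qquad V(p)=\big(y*z^-,\,-(x*z^+),\,x*y\big),$$
$$F(p)=-V(p)+2\,(x*d,\ y*d,\ z*d).$$
The map $F$ is continuous and piecewise linear. For $z\ge0$,
$$|\langle V(p),p\rangle|=\big|z\min\{|x|,|y|\}-|y|\min\{|x|,z\}\big|\le m\min\{m-|x|,z\}\le md .$$
The case $z\le0$ is symmetric. Since $0\le d\le m$, we get $\langle F(p),p\rangle\ge md\ge0$. So the origin solves $(SMVI(F,K))$, and neutral trajectories lie in $\{d=0\}$.

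This set consists of four polyhedral cones. Where $|x|=m$ and $z\ge0$, we have $-F(p)=\operatorname{sign}(x)(0,-z,y)$. Where $|y|=m$ and $z\le0$, we have $-F(p)=\operatorname{sign}(y)(-z,0,x)$. Hence the four semicircles
$$(1,\cos t,\sin t),\quad(\cos t,-1,-\sin t),\quad(-1,-\cos t,\sin t),\quad(-\cos t,1,-\sin t),\qquad 0\le t\le\pi,$$
join to form a periodic trajectory.

On the other hand, a nonconstant rotation would lie in one of the four cones during some time interval. By analyticity it would then describe a full circle about the first or the second axis. Such a circle contains a point $(x_0,0,-r)$ or $(0,y_0,r)$ with $r>0$, and there $d>0$. So this system has a nonconstant periodic trajectory but no nonconstant rotation.

Nevertheless, the universality of Theorem 4.1 does not extend to piecewise affine operators on polyhedra. The next result is analogous to Buzzi's theorem on piecewise isometries [6], and its proof ends with Ruelle's counting argument [15].

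**Theorem 4.2.** *Let $K$ and $F=G+\partial g$ be as in Lemma 2.3, and let $x^*$ solve $(SMVI(F,K))$. For every $R>0$, the map $S(1)$ has zero topological entropy on $K_R=\{y\in K:\|y-x^*\|\le R\}$.*

*Proof.* The projections of the $Z_i$ onto the first factor are polyhedra, hence closed. For $p\in K$, let $\delta(p)\in(0,+\infty]$ be the distance from $p$ to the union of those projections that do not contain $p$. We claim that
$$\langle\xi'-\xi,y-p\rangle\ge0\quad\text{if }\xi\in\Gamma(p),\ (y,\xi')\in Z,\ \|y-p\|<\delta(p). \tag{4.1}$$
Indeed, if $(y,\xi')\in Z_i$, then $(p,\xi_0)\in Z_i$ for some $\xi_0$. The segment between these two points lies in $\operatorname{gph}\Gamma$. With $\lambda$ as in Theorem 2.1, for $0<s\le1$ we have
$$\langle\xi_0+s(\xi'-\xi_0)-\xi,\,y-p\rangle\ge-\lambda s\|y-p\|^2 .$$
Thus $\langle\xi_0-\xi,y-p\rangle\ge0$. Lemma 2.3 gives $\langle\xi'-\xi_0,y-p\rangle=0$, and (4.1) follows.

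Let $\Lambda$ be the compact positively invariant set of points of $K_R$ whose trajectories are neutral. For $p,y\in\Lambda$ and an integer $m\ge1$, (4.1) and Gronwall's lemma give
$$\|S(m)y-S(m)p\|\le\|y-p\|\exp\Big(\lambda\operatorname{meas}\big\{t\in[0,m]:\delta(S(t)p)\le e^{\lambda m}\|y-p\|\big\}\Big).$$
The measure on the right tends to $0$ as $y\to p$. Hence $\|S(m)y-S(m)p\|\le2\|y-p\|$ for all $y\in\Lambda$ sufficiently near $p$.

Let $\mu$ be an $S(1)$-invariant probability measure on $K_R$. By Poincaré recurrence, $\mu(\Lambda)=1$. Let $\mathcal P_j$ be the partition of $\Lambda$ by half-open dyadic cubes of side $2^{-j}$, and let $n_j(p)$ be the number of cells met by the $S(m)$-image of the cell containing $p$. The functions $n_j$ are uniformly bounded, because $S(m)$ is Lipschitz. By the preceding estimate, $\limsup_jn_j(p)\le C_n$, where $C_n$ depends only on $n$. Moreover,
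$$h_\mu(S(m),\mathcal P_j)\le H_\mu\big(S(m)^{-1}\mathcal P_j\mid\mathcal P_j\big)\le\int\log n_j\,d\mu .$$
The partitions increase and generate the Borel sets. Letting $j\to\infty$ therefore gives $m\,h_\mu(S(1))\le\log C_n$. Since $m$ is arbitrary, $h_\mu(S(1))=0$. By the variational principle [18], the topological entropy is the supremum of these numbers. □

## 5. AN APPLICATION: CONVERGENCE OF TRAJECTORIES AND OF THEIR AVERAGES

We return to the standing assumptions i) and ii).

**Lemma 5.1.** *Let $x^*$ solve $(SMVI(F,K))$. If the limit set of a trajectory contains an equilibrium $c$, then the trajectory converges to $c$.*

*Proof.* There is $r>0$ such that, for $\|w\|<r$, every $P_\alpha$ containing $y=c+w$ also contains $c$ and $c+2w$. For such a $y\in K$, take $\eta\in\partial\varphi(y)$ and put
$$\xi=Ay+\eta,\qquad q(s)=\langle A(c+sw)+\eta,\,c+sw-x^*\rangle .$$
By (2.1) and the Minty inequality, $q(0)\ge0$ and $q(2)\ge0$. Therefore
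$$2\langle Aw,w\rangle=q(0)+q(2)-2q(1)\ge-2\langle\xi,y-x^*\rangle .$$
Since $-Ac\in\partial\varphi(c)$, we also have $\langle\eta+Ac,w\rangle\ge0$. Together these give
$$\langle\xi,y-c\rangle+\langle\xi,y-x^*\rangle\ge0 .$$
Hence
$$v(t)=\|x(t)-c\|^2+\|x(t)-x^*\|^2-\|c-x^*\|^2$$
is nonincreasing as long as $\|x(t)-c\|<r$.

As $\|x(t)-x^*\|$ decreases to $\|c-x^*\|$, we have $v(t)\ge\|x(t)-c\|^2$ and $\liminf_{t\to+\infty} v(t)=0$. Once $v(t)<r^2$, the trajectory cannot leave the ball of radius $r$ about $c$. Thus $v(t)\to0$. □

We can now answer the question raised by [8, Example 3.1].

**Theorem 5.2.** *Suppose that $(SMVI(F,K))$ has a solution. Each trajectory either converges to an equilibrium or has a nonconstant rotation in its limit set. All trajectories converge if and only if none is circular.*

*Proof.* The limit set contains a recurrent trajectory, which is a rotation by Theorem 3.1. If this rotation is constant, Lemma 5.1 applies. Otherwise Theorem 3.1 iii) provides a circular trajectory. Conversely, a circular trajectory does not converge. □

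For affine $F$, the existence of a circular trajectory can be read from the data.

**Definition 5.1.** Let $F(x)=Ax+b$, and let $c$ be an equilibrium with critical cone $C=T(K,c)\cap F(c)^\perp$. We call $c$ *resonant* if there are $\omega>0$ and $u,v\in C\cap(-C)$, not both zero, such that $Au+\omega v$ and $Av-\omega u$ are orthogonal to $C$.

**Corollary 5.3.** *Let $F(x)=Ax+b$ and let $x^*$ solve $(SMVI(F,K))$.*

i) *All trajectories converge if and only if no equilibrium is resonant.*

ii) *All trajectories converge to $x^*$ if and only if $x^*$ is the only equilibrium and is not resonant.*

*Proof.* Part ii) follows from i). For $z(t)=u\cos\omega t+v\sin\omega t$ we have
$$z'+Az=(Au+\omega v)\cos\omega t+(Av-\omega u)\sin\omega t .$$

If some trajectory does not converge, there is a circular trajectory $c+z(t)$. By Theorem 3.1, $c$ is an equilibrium and $-F(c)-(z'+Az)\in N(K,c)$. From $c\pm z(t)\in K$ we get $\pm z(t)\in C$. For $w\in C$, the sinusoid $\langle z'+Az,w\rangle$ is nonnegative, hence zero. So $c$ is resonant.

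Conversely, let $c$ be resonant and write $N=N(K,c)$. For small $\varepsilon>0$ we have $c+\varepsilon z(t)\in K$ for all $t$. Since $z(t)\perp N$, also $N\subseteq N(K,c+\varepsilon z(t))$.

The polar of $C$ is $N+\mathbb RF(c)$, and $-F(c)\in N$. Thus, for each $d$ in this polar, $-F(c)+\varepsilon d\in N$ when $\varepsilon$ is small. Apply this to the four vectors $\pm(Au+\omega v)$ and $\pm(Av-\omega u)$. By convexity, for small $\varepsilon$ we have $-F(c)-\varepsilon(z'+Az)\in N$ for all $t$. Hence $c+\varepsilon z$ is a nonconstant periodic trajectory. □

For affine operators on polyhedra, part ii) replaces the strictness assumed for convergence in [8, Proposition 3.4] by a necessary and sufficient condition.

The space $C\cap(-C)$ is the direction space of the smallest face of $K$ containing $c$. Resonance therefore requires a nonzero purely imaginary eigenvalue of the compression of $A$ to that space. In particular, a vertex is never resonant.

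**Corollary 5.4.** *Let $A$ be copositive on a pointed polyhedral cone $K$. The origin is globally exponentially stable for $(DVI(A,K))$ if and only if it is the only solution of the complementarity problem*
$$x\in K,\qquad\langle Ax,y\rangle\ge0\ \ \forall y\in K,\qquad\langle Ax,x\rangle=0 .$$

*Proof.* The solutions of this problem are the equilibria, so the condition is necessary. If it holds, all trajectories tend to $0$ by Corollary 5.3, because $0$ is a vertex.

The functions $p\mapsto\|S(t)p\|$ are continuous and nonincreasing in $t$. By Dini's theorem and positive homogeneity, there is $\tau>0$ such that $\|S(\tau)p\|\le\frac12\|p\|$ on $K$. Hence $\|S(t)p\|\le2^{1-t/\tau}\|p\|$. □

Theorem 4.1 shows that this corollary is false without polyhedrality. Our last result shows that averaging locates equilibria even when the trajectory does not converge.

**Proposition 5.5.** *Let $x^*$ solve $(SMVI(F,K))$, and let $\Sigma$ be the set of equilibria. There is a constant $\kappa$, depending only on $F$ and $K$, such that every trajectory satisfies, for all $h>0$,*
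$$\limsup_{\tau\to+\infty}\frac1\tau\int_0^\tau\operatorname{dist}\Big(\frac1h\int_t^{t+h}x(s)\,ds,\ \Sigma\Big)dt\le\frac{\kappa\,\|x(0)-x^*\|}{h}.$$
*If $\Sigma=\{x^*\}$, then $\frac1\tau\int_0^\tau x(t)\,dt\to x^*$.*

*Proof.* Let $\omega_0$ be the smallest modulus of a nonzero eigenvalue of the matrices $B_\alpha$, or $1$ if there is none. Put $R=\|x(0)-x^*\|$, and define the continuous function
$$\psi(p)=\operatorname{dist}\Big(\frac1h\int_0^hS(s)p\,ds,\ \Sigma\Big),\qquad p\in K_R .$$
If $p\in K_R$ is recurrent, Theorem 3.1 gives $S(t)p=c+e^{tB}u$ with $c\in\Sigma$. Averaging $\|S(t)p-x^*\|^2$ gives $\|c-x^*\|^2+\|u\|^2\le R^2$. Hence
$$\psi(p)\le\Big\|\frac1h\int_0^he^{sB}u\,ds\Big\|\le\frac{2R}{\omega_0h}.$$
Every weak limit, as $\tau\to+\infty$, of the empirical measures $\frac1\tau\int_0^\tau\delta_{x(t)}\,dt$ is invariant, and so is carried by recurrent points. This proves the estimate with $\kappa=2/\omega_0$.

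The average of $x$ over $[0,\tau]$ differs by $O(h/\tau)$ from the average of its moving averages. If $\Sigma=\{x^*\}$, the last assertion follows by letting first $\tau$ and then $h$ tend to infinity. □

**Remark 5.6.** Theorem 5.2 says that the limit set of a nonconvergent trajectory *contains* a rotation. We have not proved that it is the closure of a single rotation, or that time averages always converge when there are several equilibria.
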